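# When Can Regularized Option Interruption Settle? A Sharp Threshold at 1 − γ

Claude

*Autonomous unpublished manuscript*

## Abstract

IHOMP-ROI learns where to use its options by interrupting an option whose value trails the best one by more than a margin. Interruptions change those values. We ask whether some termination rule agrees with the values that it produces. We allow randomization and a tolerance band: an option must continue when it trails by less than $a$, and must stop when it trails by more than $b$. For every discount factor $\gamma$, the answer changes exactly at $a=(1-\gamma)b$. If $a\le(1-\gamma)b$, such a rule exists on every state space, and in finite MDPs it can be found in polynomial time. If $a>(1-\gamma)b$, a continuous MDP may have no such rule, and in finite MDPs finding one is PPAD-complete. Both negative results need only two options, each repeating a single action. Deterministic rules need a ratio $b/a$ that is at least quadratic in the horizon.

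## 1 Introduction

Simple policies can solve a hard task if each is used in the right region. IHOMP (Mankowitz et al., 2016) trains one option for each class of a given partition. Its extension IHOMP-ROI also learns the partition, by Regularized Option Interruption (ROI): option $j$ is stopped at state $s$ when

$$Q(s,j)<\max_i Q(s,i)-\rho .$$

The learned partition is thus stored in $Q$, while $Q$ is the value of following that partition. Mankowitz et al. bound the return of the resulting policy. This paper asks whether the partition and $Q$ can be made to agree.

**Why might they disagree?** Suppose option 2 moves from $s$ to an absorbing goal, earning 1 at every step, while option 1 stays at $s$ and earns $1-h$. If option 1 is interrupted at $s$, it trails by $h$. If it is not, it trails by $h/(1-\gamma)$. When $(1-\gamma)\rho<h<\rho$, ROI reverses its decision after every evaluation.

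**Can this be repaired?** There are two natural remedies. The agent may terminate at random, or it may replace $\rho$ by a band $[a,b]$ in which either decision is accepted. Each remedy fixes the example. We allow both, and determine how wide the band must be in general. Its upper end $b$ limits what the agent gives up by continuing. Its lower end $a$ is the regularization, since it makes every interruption worth at least $a$.

**What is known?** Sutton et al. (1999) introduced interruption without a margin. Mankowitz et al. (2014) iterated it and added the regularizer. Their update, as we recall it, waives the margin wherever an option is already interrupted, which corresponds to $a=0$. Option-critic uses the same margin (Bacon et al., 2017). Harb et al. (2018) interpret it as a switching cost that is counted now but ignored in the future, and contrast it with a cost included in the value function. We know of no earlier result on the existence or complexity of self-consistent rules with $a>0$.

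**Proposed Algorithm:** Monotone Toll Interruption (MTI) charges a fictitious switching toll on a growing set of state-option pairs. It then converts the tolls into termination probabilities that produce the same values in the original MDP.

**Contributions:** **(1)** Theorem 1 shows that MTI succeeds whenever $a\le(1-\gamma)b$. **(2)** Theorem 2 shows that this threshold is exact, both for existence in continuous MDPs and for computation in finite ones. **(3)** Theorem 3 shows that randomization is essential: without it, existence is NP-complete up to a ratio $b/a$ of order $(1-\gamma)^{-2}$.

## 2 Background

Let $M=\langle S,A,P,R,\gamma\rangle$ be an MDP with a measurable state space, finitely many actions, rewards in $[0,1]$ and $\gamma\in(0,1)$. Fix a set $\Sigma$ of $m$ stationary option policies. One step of option $j$ has expected reward $r_j(s)$ and transition kernel $P_j(\cdot|s)$. Let $V^*_\Sigma$ be the optimal value when an option may be chosen afresh at every step. It is at least the value obtained from any partition with these options.

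A *termination rule* is a measurable map $\beta:S\times[m]\to[0,1]$. On reaching $s$ under option $j$, the agent stops with probability $\beta(s,j)$ and then selects an option greedily. The resulting values satisfy

$$Q_\beta(s,j)=r_j(s)+\gamma\int U_\beta(s',j)\,P_j(ds'|s),\qquad U_\beta=Q_\beta+\beta\, g_\beta, \tag{1}$$

where $V_\beta(s)=\max_jQ_\beta(s,j)$, and $g_\beta(s,j)=V_\beta(s)-Q_\beta(s,j)$ is the *gap*. Equation (1) is the fixed-point equation of a $\gamma$-contraction, so it has a unique bounded measurable solution.

In complexity statements, all data are rational and the MDP is given explicitly. Then $Q_\beta$ can be computed from $\beta$ by linear programming.

## 3 Stable Terminations

**Definition 1.** Let $0<a\le b$. A rule $\beta$ is **$(a,b)$-stable** if, for all $(s,j)$,

$$g_\beta(s,j)<a\ \Rightarrow\ \beta(s,j)=0,\qquad\quad g_\beta(s,j)>b\ \Rightarrow\ \beta(s,j)=1 .$$

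Every fixed point of ROI is $(\rho,\rho)$-stable. More generally, a fixed point of ROI with margins that vary over states and options within $[a,b]$ is $(a,b)$-stable. Widening the band preserves stability. Scaling the rewards scales the gaps, so the essential parameter is $a/b$.

## 4 Monotone Toll Interruption (MTI)

A *toll* is a bounded measurable function $c:S\times[m]\to[0,\infty)$. Define

$$(F_cQ)(s,j)=r_j(s)+\gamma\int\max\Big\{Q(s',j),\ \max_iQ(s',i)-c(s',j)\Big\}\,P_j(ds'|s).$$

This is the Bellman operator of an ordinary MDP with switching costs, as in Harb et al. (2018). Let $Q^c$ be its fixed point, let $V^c(s)=\max_jQ^c(s,j)$, and let $g^c=V^c-Q^c$. Define a termination rule by

$$\beta^c=1-c/g^c\ \text{ where } g^c>c,\qquad \beta^c=0\ \text{ elsewhere}. \tag{2}$$

This rule pays no toll. It fails to switch just often enough to lose the same amount.

> **Algorithm 1: MTI**
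>
> **Require:** $M$, $\Sigma$, $a$
>
> 1. Set $C_0=\emptyset$.
> 2. For $k=0,1,2,\dots$, set $c_k=a\,\mathbb I_{C_k}$, compute $Q^{c_k}$, and set $C_{k+1}=C_k\cup\{(s,j):g^{c_k}(s,j)<a\}$. Stop if $C_{k+1}=C_k$.
> 3. Return $\beta^c$, where $c=a\,\mathbb I_C$ and $C=\bigcup_kC_k$.

On an infinite state space the loop need not stop, and step 3 describes its limit.

## 5 Analysis of MTI

**Theorem 1.** *Let $0<a\le(1-\gamma)b$. For every MDP and option set, the rule $\beta$ defined by MTI is $(a,b)$-stable and satisfies $V_\beta\ge V^*_\Sigma-\gamma b$. If $S$ is finite, MTI solves at most $m|S|+1$ linear programs and runs in polynomial time.*

Complete proofs are in the supplementary material. The key point is that tolls only increase. Both terms of a gap therefore only fall, each by at most $\gamma a/(1-\gamma)$ in total. A gap that was once below $a$ can never exceed $a/(1-\gamma)$.

The next theorem shows that the band cannot be narrowed at all.

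**Theorem 2.** *Fix $\gamma\in(0,1)$ and $(1-\gamma)b<a\le b\le\frac12$.*

*(i) There is an MDP with no $(a,b)$-stable rule, even if stability is required only almost everywhere. Its state space is a finite union of circles, its transitions are deterministic, and its transitions and rewards are analytic.*

*(ii) Every finite MDP has an $(a,b)$-stable rule. If $\gamma,a,b$ are rational, finding one is PPAD-complete.*

*The example in (i) and the hard instances in (ii) have two actions and two options, and option $j$ always takes action $j$.*

The condition $b\le\frac12$ only keeps the rewards in $[0,1]$. The case $a=b=\rho$ is ROI itself, with arbitrary randomization at ties.

The proof has three steps. First, a pair of states that rewards a change of action acts as an inverter (Lemma 2). Second, a chain of inverters amplifies a signal: amplitude $D$ can be raised to anything below $a+\gamma D$. The amplitude therefore reaches $b$ when $a>(1-\gamma)b$. The same inequality makes this amplitude large enough to test against two thresholds whose regions of uncertainty are disjoint (Lemma 3). Third, these tests are wired along the doubling map for (i), and along a Pure-Circuit instance for (ii).

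The closest earlier results concern games. Levy (2013) gave a discounted stochastic game with deterministic transitions and no stationary approximate equilibrium. The ergodic parity argument in (i) is in the style of that work and of Hellman (2014). Stationary equilibria of turn-based stochastic games are PPAD-hard (Daskalakis et al., 2022; Jin et al., 2022), and Hansen and Nie (2025) used Pure-Circuit to obtain an explicit hardness constant at $\gamma=\frac12$. Those constructions design separate payoffs for several players. Theorem 2 has one agent and one reward function, and an algorithm matches it at every $\gamma$.

We owe the general pattern, a Pure-Circuit lower bound matched by an algorithm that commits to each forced decision once, to the treatment of two-action polymatrix games by Deligkas et al. (2022).

## 6 Learning Partitions without Randomization

IHOMP-ROI uses rules with values in $\{0,1\}$, so each option has a definite region in which it continues. Such rules need a much wider band.

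**Theorem 3.** *Fix rational $\gamma\in(0,1)$ and $0<a\le b$ with*

$$\frac ba<1+\frac{\gamma}{(1-\gamma)(1-\gamma^2)} . \tag{3}$$

*Deciding whether a finite MDP with rational rewards has a deterministic $(a,b)$-stable rule is NP-complete, even with two single-action options. In particular, such a rule may not exist.*

The rewards in this reduction are bounded in terms of $\gamma,a,b$. They can be placed in $[0,1]$ by a shift and a common rescaling of the rewards, $a$ and $b$.

## 7 Consequences

**The value of randomization:** The right side of (3) exceeds $1/(1-\gamma)$ for every $\gamma$, so Theorem 1 is false for deterministic rules. At $\gamma=0.99$, the threshold ratio for randomized rules is exactly 100. Deterministic rules can fail to exist at ratio 4,975.

**Option-critic:** The termination update with margin $\rho$ moves $\beta(s,j)$ in the direction of $g_\beta(s,j)-\rho$ (Harb et al., 2018, Eq. 10). Take fixed option policies, greedy option selection, a tabular $\beta$ projected onto $[0,1]$, and positive weight on every pair. The rest points are then exactly the $(\rho,\rho)$-stable rules, so finding one is PPAD-complete. By contrast, including the same cost in the critic amounts to computing $Q^c$ with $c\equiv\rho$, which is one linear program.

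## 8 Discussion

A termination rule can always be made consistent with its own values precisely when $a\le(1-\gamma)b$. The same inequality separates polynomial time from PPAD-completeness. The obstruction is present with fixed options and exact evaluation, so it is not an effect of approximation. It does not conflict with the value guarantee stated for IHOMP-ROI, which does not assert that the partition settles.

We have not treated margins that depend on how long an option has been running. We also do not determine the exact threshold for deterministic rules. For $\gamma<\frac12$, a ratio of $(1-\gamma)/(1-2\gamma)$ suffices in finite MDPs (Appendix A). For $\gamma\ge\frac12$, we do not know whether any ratio depending only on $\gamma$ suffices.

---

# Supplementary Material

## A Proof of Theorem 1

**Lemma 1.** *(a) For every toll $c$, $Q_{\beta^c}=Q^c$.*

*(b) If $c\le c'\le c+h$ for a constant $h$, then*

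$$0\le Q^c-Q^{c'}\le\frac{\gamma h}{1-\gamma}\qquad\text{and}\qquad|g^c-g^{c'}|\le\frac{\gamma h}{1-\gamma}.$$

*Proof.* (a) By (2),

$$Q^c+\beta^cg^c=Q^c+(g^c-c)^+=\max\{Q^c,\,V^c-c\}.$$

Hence $Q^c$ solves (1) for $\beta^c$, and that solution is unique.

(b) The operators $F_c$ and $F_{c'}$ are monotone. Adding a constant to their argument adds $\gamma$ times that constant to their value. Also $F_cQ-\gamma h\le F_{c'}Q\le F_cQ$. Iterating both operators from the same function gives the first claim.

Thus $Q^c-Q^{c'}$ and $V^c-V^{c'}$ both take values in $[0,\gamma h/(1-\gamma)]$. Subtracting one from the other gives the second claim. ∎

*Proof of Theorem 1.* The tolls $c_k$ increase pointwise to $c$. By Lemma 1(b), $Q^{c_k}$ decreases pointwise to a bounded measurable function. By dominated convergence this limit is a fixed point of $F_c$, so it equals $Q^c$. Hence $g^{c_k}\to g^c$ pointwise. By Lemma 1(a), $g^c$ is the true gap of $\beta^c$.

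If $(s,j)\notin C$, then $g^{c_k}(s,j)\ge a$ for all $k$, so $g^c(s,j)\ge a$. Since $c(s,j)=0$, equation (2) gives $\beta^c(s,j)=1$. Both stability conditions hold.

If $(s,j)\in C$, then $g^{c_k}(s,j)<a$ for some $k$. Lemma 1(b) gives

$$g^c(s,j)<a+\frac{\gamma a}{1-\gamma}=\frac a{1-\gamma}\le b,$$

so the second stability condition is vacuous. The first follows from (2), because $c(s,j)=a$.

The zero toll has value $V^*_\Sigma$, so $V_{\beta^c}=V^c\ge V^*_\Sigma-\gamma a/(1-\gamma)\ge V^*_\Sigma-\gamma b$.

If $S$ is finite, $C_k$ grows at most $m|S|$ times. Each $Q^{c_k}$ is obtained from the linear program of a finite discounted MDP, whose coefficients come from the input. ∎

**Deterministic rules for $\gamma<\frac12$.** In a finite MDP, start from $c\equiv b$. Repeatedly set $c$ to zero at all pairs with $g^c>b$, until nothing changes. Pairs that keep their toll have $g^c\le b$ and $\beta^c=0$. By Lemma 1(b), the others have $g^c>b-\gamma b/(1-\gamma)>0$, and so $\beta^c=1$. This deterministic rule is $(a,b)$-stable whenever $a\le(1-2\gamma)b/(1-\gamma)$.

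## B Proof of Theorem 2

Throughout this appendix, $(1-\gamma)b<a\le b\le\frac12$.

### B.1 Inverters and comparators

A *network* consists of a measurable set $N$ of nodes, a Markov kernel $K$ on $N$, and measurable functions $D:N\to[\frac{a+b}2,b]$ and $t:N\to[-\frac b2,\frac b2]$.

Its MDP has states $N\times\{1,2\}$. At state $(v,i)$, action $j\in\{1,2\}$ earns

$$\tfrac b2+D(v)\,\mathbb I\{j\ne i\}+t(v)\,\mathbb I\{j=2\}\ \in[0,1]$$

and leads to $(v',j)$, where $v'\sim K(\cdot|v)$. Option $j$ always takes action $j$. Given a rule $\beta$, put

$$d(v)=U_\beta((v,1),1)-U_\beta((v,2),2),\qquad y(v)=\gamma\,(Kd)(v)-t(v),$$

where $(Kd)(v)$ is the mean of $d$ under $K(\cdot|v)$.

**Lemma 2.** *If $\beta$ is $(a,b)$-stable, then $|d(v)|\le D(v)$ for every $v$. If moreover $|y(v)|>D(v)-a$, then $d(v)=-D(v)\operatorname{sgn}y(v)$.*

*Proof.* Fix $v$ and drop it from the notation. Let

$$f_j=\tfrac b2+t\,\mathbb I\{j=2\}+\gamma\int U_\beta((v',j),j)\,K(dv'|v).$$

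Then $Q_\beta((v,i),j)=f_j+D\,\mathbb I\{j\ne i\}$ and $f_1-f_2=y$. So the gap of option 1 at $(v,1)$ is $(D-y)^+$, and the gap of option 2 at $(v,2)$ is $(D+y)^+$. Writing $\beta_i=\beta((v,i),i)$, we get

$$d=y+\beta_1(D-y)^+-\beta_2(D+y)^+ . \tag{4}$$

Suppose $y>D-a$. The first gap is below $a$, so $\beta_1=0$. The second exceeds $2D-a\ge b$, so $\beta_2=1$. Then (4) gives $d=-D$. Symmetrically, $y<-(D-a)$ gives $d=D$.

In the remaining case $|y|<D$, and (4) places $d$ between $y-(D+y)=-D$ and $y+(D-y)=D$. ∎

Define

$$\zeta=\frac{b-a}{2\gamma b}.$$

Since $b-a<\gamma b$, we have $0\le\zeta<\frac12$.

**Lemma 3.** *There is an integer $L=L(\gamma,a,b)$ with the following property. Let $W$ be a Markov kernel on a measurable set $X$, and let $\tau:X\to[-\frac12,\frac12]$ be measurable. Then there is a network on $X\times\{0,\dots,L\}$ in which, under every $(a,b)$-stable rule, the function $o(x)=d(x,L)/b$ takes values in $[-1,1]$ and satisfies*

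$$|(Wo)(x)-\tau(x)|>\zeta\quad\Longrightarrow\quad o(x)=-\operatorname{sgn}\big((Wo)(x)-\tau(x)\big). \tag{5}$$

*Proof.* Let $\delta=(b-a)/2$ and $\Delta=a-(1-\gamma)b>0$. Choose an even integer $L>\delta/\Delta$. Give node $(x,l)$ the amplitude

$$D_l=\tfrac{a+b}2+l\delta/L,$$

so that $D_L=b$. For $l\ge1$, node $(x,l)$ has $t=0$ and moves to $(x,l-1)$. Node $(x,0)$ has $t=\gamma b\,\tau(x)$ and moves to $(x',L)$, where $x'\sim W(\cdot|x)$.

Lemma 2 gives $|o|\le1$. At node $(x,0)$ we have

$$y=\gamma b\big((Wo)(x)-\tau(x)\big),\qquad D_0-a=\delta=\gamma b\,\zeta .$$

Under the hypothesis of (5), Lemma 2 therefore gives $d(x,0)=-D_0\operatorname{sgn}\big((Wo)(x)-\tau(x)\big)$.

Now suppose $|d(x,l-1)|=D_{l-1}$. At node $(x,l)$ we have $y=\gamma\,d(x,l-1)$, so

$$|y|=\gamma D_{l-1}\ \ge\ D_{l-1}-(1-\gamma)b\ =\ D_{l-1}+\Delta-a\ >\ D_l-a .$$

Hence $d(x,l)=-D_l\operatorname{sgn}d(x,l-1)$. Since $L$ is even, (5) follows by induction. ∎

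### B.2 Nonexistence

Apply Lemma 3 with $X=\mathbb R/\mathbb Z$, the deterministic kernel $\varphi(x)=2x$, and $\tau(x)=\frac12\cos2\pi x$. The MDP consists of $2(L+1)$ circles and has the stated regularity. Suppose it has a stable rule, and let $B=\{x:|o(x)|=1\}$.

If $2x\in B$, then $o(2x)-\tau(x)$ has the sign of $o(2x)$ and has absolute value at least $\frac12>\zeta$. By (5),

$$o(x)=-o(2x)\quad\text{whenever }2x\in B. \tag{6}$$

In particular, $\varphi^{-1}B\subseteq B$. The doubling map preserves Lebesgue measure and is ergodic, so $B$ has measure 0 or 1.

The arc $\{\tau>\zeta\}$ has positive length. For $x$ in this arc, the thresholds $\tau(x)$ and $\tau(x+\frac12)=-\tau(x)$ are more than $2\zeta$ apart. The points $x$ and $x+\frac12$ have the same input $o(2x)$, which must be more than $\zeta$ away from at least one of these thresholds. So $x\in B$ or $x+\frac12\in B$. Thus $B$ has positive measure, and hence measure 1.

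By (6), $o\circ\varphi=-o$ almost everywhere, and so $o\circ\varphi^2=o$ almost everywhere. The map $\varphi^2(x)=4x$ is also ergodic, so $o$ is almost everywhere constant. This constant equals its own negative and has absolute value 1, a contradiction.

The proof of (5) at $x$ uses stability only at the finitely many states over $x$. If stability holds almost everywhere, then so does (5), and the argument goes through up to null sets. This proves (i).

### B.3 Existence and membership in PPAD

Let $S$ be finite. On the box $[0,\frac1{1-\gamma}]^{S\times[m]}\times[0,a]^{S\times[m]}$, consider the continuous self-map

$$(Q,c)\ \mapsto\ \Big(F_cQ,\ \min\{a,\max\{0,\,c+a-g\}\}\Big),$$

where $g(s,j)=\max_iQ(s,i)-Q(s,j)$. By Brouwer's theorem it has a fixed point, and at that point $Q=Q^c$.

Where $g<a$, the second coordinate forces $c=a$, so $\beta^c=0$. Where $g>a$, it forces $c=0$, so $\beta^c=1$. By Lemma 1(a), $\beta^c$ is $(a,a)$-stable, and hence $(a,b)$-stable.

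The map is computed by a polynomial-size circuit that uses addition, maximum, minimum, rational constants and multiplication by rational constants. Finding an exact rational fixed point of such a self-map of a box is in PPAD. This is the theorem Linear-FIXP = PPAD of Etessami and Yannakakis (2010). Equation (2) converts the fixed point to a stable rule in polynomial time.

### B.4 Hardness

A Pure-Circuit instance is a finite set of nodes and gates, with cycles allowed, in which each node is the output of exactly one gate. A solution assigns $0$, $1$ or $\bot$ to each node, subject to the following constraints.

- **NOR**, with inputs $u,v$ and output $w$: if both inputs are 0, then $w$ is 1. If either input is 1, then $w$ is 0.
- **PURIFY**, with input $u$ and outputs $v,w$: at least one output is in $\{0,1\}$. If $u$ is in $\{0,1\}$, then both outputs equal $u$.

Finding a solution is PPAD-complete (Deligkas et al., 2022, Theorem 2.1).

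Given an instance, let $X$ consist of its nodes and one extra node for each PURIFY gate. We define $W$ and $\tau$ gate by gate and apply Lemma 3. Decode $o=-1$ as 0, $o=1$ as 1, and all other values as $\bot$.

*NOR.* Let $W(\cdot|w)$ be uniform on $\{u,v\}$, and let $\tau(w)=-\frac12$. If $o(u)=o(v)=-1$, then $(Wo)(w)-\tau(w)=-\frac12$, so $o(w)=1$. If either input has $o=1$, then $(Wo)(w)-\tau(w)\ge\frac12$, so $o(w)=-1$.

*PURIFY.* Let $z$ be the extra node. Let $W$ send $z$ to $u$, and send both $v$ and $w$ to $z$. Put $\tau(z)=0$, $\tau(v)=\frac12$ and $\tau(w)=-\frac12$. If $o(u)=\pm1$, then $o(z)=-o(u)$, and so $o(v)=o(w)=o(u)$. In every case, $o(z)$ is at distance at least $\frac12>\zeta$ from one of $\pm\frac12$. So at least one output has $o=\pm1$.

The MDP has $2(L+1)|X|$ states, with $L$ constant. From any stable rule we can compute $o$, and hence a solution of the instance, in polynomial time. This proves (ii). ∎

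## C Proof of Theorem 3

Stability of a deterministic rule can be checked by linear programming, so the problem is in NP. For hardness we reduce from 3-SAT. We use costs, which are negated rewards.

### C.1 Parameters

Let $\kappa=\gamma^2$. For $\alpha\in(0,a)$, put $\Lambda=\alpha/((1-\gamma)(1-\kappa))$ and $L_0=0$. For $i\ge1$, define

$$\theta_i=\big(\gamma-(i-1)(1-\gamma)(1-\kappa)\big)^+,\qquad w_i=\frac{1-\gamma}{1-\theta_i},\qquad L_i=\kappa L_{i-1}+\frac{\alpha}{w_i}.$$

Then $w_i\in[1-\gamma,1]$, $w_1=1$, $L_1=\alpha$ and $L_i\ge\alpha$. Fix $J$ such that $\theta_i=0$ for all $i\ge J$.

Let $E_i=\Lambda(1-\theta_i)-L_i$. Substitution gives

$$E_1=\kappa(1-\gamma)\Lambda,\qquad E_i=\kappa\big(E_{i-1}+\Lambda(\theta_{i-1}-\theta_i)\big)\quad(i\ge2).$$

Since $0\le\theta_{i-1}-\theta_i\le(1-\gamma)(1-\kappa)$, induction gives $0\le E_i\le E_1$. Also $E_i\to0$. As $\Lambda-E_1=\alpha+\gamma\Lambda$, we obtain

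$$\alpha+\gamma\Lambda\ \le\ L_i+\theta_i\Lambda\ \le\ \Lambda,\qquad L_i\to\Lambda. \tag{7}$$

By (3), the limit of $\alpha+\gamma\Lambda$ as $\alpha\uparrow a$ exceeds $b$. We may therefore choose first a small rational $\varepsilon>0$, then a rational $\alpha$ close to $a$, and then a large $k>J$, so that

$$\alpha+\tfrac a3\min\{\gamma\varepsilon,\kappa(1-\gamma)\}\ge a,\qquad \alpha\big(1+\kappa(1-\gamma)\big)\ge a, \tag{8}$$

$$\alpha+\kappa^{k-J}\Lambda<a,\qquad \alpha+\gamma\Lambda-\big(\Lambda-(1-\varepsilon)L_k\big)>b. \tag{9}$$

These constants do not depend on the formula.

### C.2 The MDP

Option $j\in\{1,2\}$ always takes action $j$. There is an absorbing goal with cost zero. Every other state is a *site*, entered only by action 1, or a *relay*, entered only by action 2.

At a relay, action 1 is free and moves on as specified below. Action 2 costs a large constant $Z$ and leads to the goal. Under any rule, the total discounted cost of starting with action 1 is at most $\gamma Z+O(1)$, because $Z$ is paid at most once. Choose $Z$ so that the gap of option 2 always exceeds $b$. Under a stable rule, a relay is then a free one-step delay that hands control to option 1.

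At a site $x$, write $\ell(x)=-U_\beta(x,1)$, $q=-Q_\beta(x,1)$ and $p=-Q_\beta(x,2)$. Under a deterministic stable rule, every site has one of two labels:

- *kept*, with $\ell=q$ and $q-p\le b$;
- *interrupted*, with $\ell=p$ and $q-p\ge a$.

Conversely, suppose a labelling of the sites has costs that satisfy these conditions. Together with termination of option 2 at relays, it solves (1). The remaining values of $\beta$ do not affect $Q_\beta$, and can be set to $\mathbb I\{g_\beta>b\}$. The result is a deterministic stable rule.

**Variables.** Each variable is a site from which both actions lead to the goal. Action 1 costs $a$ and action 2 is free. Since $q-p=a$, both labels are allowed. Call the variable true if $\ell=a$ and false if $\ell=0$.

**Clauses.** Each clause has its own sites $x_1,\dots,x_k$, with costs $\ell_i,q_i,p_i$.

For $i\ge2$, action 1 costs $w_iL_i$. It stays at $x_i$ with probability $(1-w_i)/\gamma$ and moves to $x_k$ with probability $w_i\theta_i/\gamma$. These probabilities sum to 1. Action 2 is free and leads through a relay to $x_{i-1}$. Thus

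$$q_i=w_iL_i+(1-w_i)\ell_i+w_i\theta_i\ell_k,\qquad p_i=\kappa\ell_{i-1}.$$

At $x_1$, action 1 costs $\alpha$. It moves to $x_k$ with probability $1-\varepsilon$, and otherwise to a uniformly chosen unnegated variable of the clause, or to the goal if there is none. Action 2 costs $-\kappa a$ and leads through a relay to a uniformly chosen negated variable of the clause. If there is none, action 2 is free and leads to the goal. Thus

$$q_1=\alpha+\gamma(1-\varepsilon)\ell_k+\gamma\varepsilon\,\ell_+,\qquad p_1=\kappa\ell_0 .$$

Here $\ell_+\ge0$ is the mean of $\ell$ over the unnegated variables, and $\ell_0\le0$ is the mean of $\ell-a$ over the negated ones. An empty mean is zero. A false clause has $\ell_+=\ell_0=0$. A true clause has $\ell_+\ge a/3$ or $\ell_0\le-a/3$.

### C.3 A true clause has a valid labelling

Interrupt every $x_i$, so that $\ell_i=\kappa^i\ell_0$. By (8),

$$q_1-p_1\ \ge\ \alpha+\gamma\varepsilon\,\ell_++\kappa(1-\gamma)|\ell_0|\ \ge\ a .$$

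For $i\ge2$, using $\theta_i\kappa^k\le\kappa^i$ and then (8),

$$q_i-p_i=w_i\big(L_i+(\kappa^i-\theta_i\kappa^k)|\ell_0|\big)\ \ge\ w_iL_i=\alpha+w_i\kappa L_{i-1}\ \ge\ a .$$

### C.4 A false clause has no valid labelling

Suppose it has one. Put $\theta_1'=(1-\varepsilon)\gamma$ and $\theta_i'=\theta_i$ for $i\ge2$. Since $\ell_+=\ell_0=0$, a kept site has

$$\ell_i=L_i+\theta_i'\ell_k,$$

and an interrupted site has

$$\ell_i=\kappa\ell_{i-1},\qquad q_i-p_i=w_i\big(L_i+\theta_i'\ell_k-\kappa\ell_{i-1}\big).$$

The equations for $(\ell_1,\dots,\ell_k)$ define a contraction, which by (7) maps $[0,\Lambda]^k$ into itself. Hence every $\ell_i$ lies in $[0,\Lambda]$.

*Case 1: $x_k$ is interrupted.* Let $i<k$ be the largest index of a kept site, with $i=0$ if there is none. Then $\ell_i\ge L_i$ and $\ell_k=\kappa^{k-i}\ell_i$. Since $\theta_{i+1}=0$ unless $i<J$, inequality (9) gives

$$q_{i+1}-p_{i+1}\ \le\ \alpha+\theta_{i+1}\kappa^{k-i}\Lambda\ \le\ \alpha+\kappa^{k-J}\Lambda\ <\ a .$$

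This contradicts the interruption of $x_{i+1}$.

*Case 2: $x_k$ is kept.* Then $\ell_k=L_k$, because $\theta_k=0$. Let $i$ be the smallest index of a kept site. Then $\ell_{i-1}=0$, so $p_i=0$. By (7) and (9),

$$q_i-p_i=\ell_i\ \ge\ L_i+(1-\varepsilon)\theta_iL_k\ \ge\ \alpha+\gamma\Lambda-\big(\Lambda-(1-\varepsilon)L_k\big)\ >\ b .$$

This contradicts keeping $x_i$.

The sites of a clause affect neither the variables nor the other clauses. A deterministic stable rule therefore exists if and only if some assignment makes every clause true. The MDP has size linear in the formula, which completes the proof. ∎
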